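# C²-Cone Reducibility under Duality: Rank, Homogeneous Cones, and Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it means for a proper cone that both the cone and its polar are $C^2$-cone reducible. We prove that such a cone has a rank: all maximal chains of faces have the same length $r$, the points of a given rank form a $C^2$ manifold, and a complementary pair is strictly complementary exactly when its ranks add up to $r$. A one-sided version of this result shows that a homogeneous cone is cone reducible, even in the $C^1$ sense, if and only if it is symmetric. For linear programs over a cone which is $C^2$-cone reducible together with its polar, the second-order sufficient condition is equivalent to the strict Robinson condition of the dual problem. If both problems satisfy the latter, we determine the exact worst-case local contraction factor of the augmented Lagrangian multiplier update with fixed penalty. In this setting, the multiplier iteration is finite from every starting point if and only if the strict constraint qualification of Bonnans and Shapiro holds.

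**Keywords.** $C^2$-cone reducible sets, polar cone, face lattice, homogeneous cone, symmetric cone, strict complementarity, strict Robinson condition, augmented Lagrangian method.

## 1 Introduction

Consider a conic optimization problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{P}$$

with $C^2$ data $f:X\to\mathbb R$ and $G:X\to H$ on finite-dimensional Euclidean spaces. Throughout, the cone $K\subseteq H$ is *proper*, i.e. closed, convex, pointed, and with nonempty interior.

Kanzow and Steck [12] proved that the augmented Lagrangian method (ALM) converges locally, with a factor of order $1/\rho$ for large penalty parameters $\rho$, if $K$ is $C^2$-cone reducible and the second-order sufficient condition (SOSC) and the strict Robinson condition (SRC) hold. Two side remarks in their paper motivate the present one. In [12, Section 5.1], they observe that the hypotheses for a linear semidefinite program carry over to its dual, which is the problem usually solved by the ALM. In [12, Remark 2.4], they point out that SRC is weaker than the strict constraint qualification of Bonnans and Shapiro [1], even for reducible sets.

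For a general cone, the dual problem remains in the class treated in [12] only if the polar cone $K^\circ$ is reducible too. We then call $K$ *doubly reducible*. The standard examples have this property because they are symmetric. What does the property force on a cone without any algebraic structure? And does reducibility extend from symmetric cones to any other homogeneous cone?

Our main result is that double reducibility, although it is a local smoothness condition, forces a global rank structure (Theorem 4.2 and Corollary 4.3). The key is the gap described in [12, Remark 2.4]: for doubly reducible cones, the two cones which appear in SRC and in the strict constraint qualification differ only by a subspace. A one-sided version of the rank theorem then answers the second question. No nonsymmetric homogeneous cone is reducible, even with $C^1$ reductions (Theorem 5.1).

Let us describe the closest earlier work. Reducibility is known for polyhedral sets, second-order and semidefinite cones, and epigraphs of Ky Fan norms, see [1, 6]. Duality between second-order conditions and constraint qualifications was established for semidefinite problems in [2, 10, 25] by means of explicit matrix formulas. Cui, Hoheisel, Nghia, and Sun [4] use reducibility of a conjugate function to replace second-order stability conditions by first-order ones. Rank functions on faces are available for homogeneous cones through their algebraic description [7], and they are studied in [13] for cones whose face lattice is assumed to be modular. We are not aware of an earlier result which derives a rank from reducibility, or which determines the reducible homogeneous cones.

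Section 2 collects the definitions. We study the critical cone in Section 3 and construct the rank in Section 4. Section 5 treats homogeneous cones. Section 6 contains applications to strict complementarity and to the ALM, and Section 7 closes the paper.

**Notation:** We write $\mathcal T_K(y)$ and $\mathcal N_K(y)=K^\circ\cap y^\perp$ for the tangent and normal cones, and $\delta_K$, $d_K$, $P_K$ for the indicator function, distance, and projection. The relative interior, relative boundary, and lineality space are denoted by ri, rbd, and lin. A chain of faces $F_0\subsetneq\dots\subsetneq F_j$ has length $j$, and $\ell(F)$ is the greatest length of a chain of faces of a cone $F$.

## 2 Preliminaries

A cone is *facially exposed* if all its faces are exposed, and *graded* if all its maximal chains of faces have the same length. If $K$ and $K^\circ$ are facially exposed, then $F\mapsto K^\circ\cap F^\perp$ is an order-reversing bijection between their faces. The cone $K^\circ$ is *nice* if $K+N^\perp$ is closed for every face $N$ of $K^\circ$, see [16].

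### 2.1 Reducibility and Local Charts

**Definition 2.1.** Let $m\in\{1,2\}$. A closed convex set $K$ is *$C^m$-cone reducible at* $y\in K$ if, near $y$, it coincides with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone and $\Xi$ is a $C^m$ mapping with $\Xi(y)=0$ and $\Xi'(y)$ onto. It is *$C^m$-cone reducible* if this holds at each of its points. A proper cone $K$ is *doubly reducible* if $K$ and $K^\circ$ are $C^2$-cone reducible.

Examples of doubly reducible cones are the proper polyhedral cones, the symmetric cones, and the epigraphs of the spectral and nuclear norms [6]. So are the cones over convex bodies with $C^2$ boundary of positive curvature [22, Section 2.5], and products of all these.

Let $K$ be $C^m$-cone reducible at $y$, and put

$$T:=\mathcal T_K(y),\qquad E_y:=\operatorname{lin}T=\mathcal N_K(y)^\perp .$$

With a right inverse $A^+$ of $A:=\Xi'(y)$, define $\Phi(x):=A^+\Xi(x)+(I-A^+A)(x-y)$. Since $A\Phi=\Xi$ and $T=A^{-1}(C)$, this is a local $C^m$ diffeomorphism with

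$$\Phi(y)=0,\qquad \Phi'(y)=I,\qquad x\in K\iff\Phi(x)\in T .$$

We call $\Phi$ a *chart* at $y$. For $x\in K$ near $y$, it follows that

$$\mathcal T_K(x)=\Phi'(x)^{-1}\mathcal T_T(\Phi(x)),\qquad \mathcal N_K(x)=\Phi'(x)^*\big(\mathcal N_K(y)\cap\Phi(x)^\perp\big). \tag{1}$$

The set $S_y:=\Phi^{-1}(E_y)\subseteq K$ is a $C^m$ manifold whose tangent space at $y$ is $E_y$. Finally, let $\pi_y$ be the orthogonal projection onto $E_y^\perp$, and $C_y:=\pi_y(T)$. Then $T=E_y\oplus C_y$, and $C_y$ is a proper cone in $E_y^\perp$ whose polar in this space is $\mathcal N_K(y)$.

**Lemma 2.2.** *Let $K$ be $C^1$-cone reducible and $y\in K$.*

*(a) For $x\in K$ near $y$, the cone $\mathcal N_K(x)$ is linearly isomorphic to $\mathcal N_K(y)$ if $x\in S_y$, and to a proper face of $\mathcal N_K(y)$ otherwise.*

*(b) The cones $T$ and $C_y$ are $C^1$-cone reducible, and every tangent cone of $T$ is linearly isomorphic to a tangent cone of $K$.*

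*Proof.* Part (a) is immediate from (1). Given $h\in T$, choose $t>0$ so small that $x:=\Phi^{-1}(th)$ is defined. The diffeomorphism $t^{-1}\Phi$ identifies $K$ near $x$ with $T$ near $h$, which proves the assertions on $T$. If $\Xi$ reduces $T$ at $h\in C_y$, then $\ker\Xi'(h)=\operatorname{lin}\mathcal T_T(h)\supseteq E_y$. Hence the restriction of $\Xi$ to $E_y^\perp$ reduces $C_y$ at $h$. □

### 2.2 Constraint Qualifications and Second-Order Conditions

A pair $(y,\lambda)\in K\times K^\circ$ is *complementary* if $\langle y,\lambda\rangle=0$, and *strictly complementary* if $\lambda\in\operatorname{ri}\mathcal N_K(y)$. For a complementary pair, we use the face and the two critical cones

$$K_\lambda:=K\cap\lambda^\perp,\qquad \mathcal C:=\mathcal T_K(y)\cap\lambda^\perp,\qquad \mathcal D:=\mathcal T_{K^\circ}(\lambda)\cap y^\perp .$$

Taking polars gives

$$\mathcal D^\circ=\operatorname{cl}(K_\lambda+\mathbb Ry)=\mathcal T_{K_\lambda}(y),\qquad \mathcal C^\circ=\mathcal T_{\mathcal N_K(y)}(\lambda). \tag{2}$$

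If $\Phi$ is a $C^2$ chart at $y$, we put

$$Q(h):=\langle\lambda,\Phi''(y)(h,h)\rangle .$$

On $\mathcal C$, this is the negative of the usual $\sigma$-term [1, (3.274)]. The corresponding form of $K^\circ$ at $(\lambda,y)$ is denoted by $Q^\circ$.

Now let $(\bar x,\lambda)$ be a KKT point of (P), $y:=G(\bar x)$, and $L:=G'(\bar x)X$. Then *SRC* and the *strict constraint qualification* read

$$L+\mathcal C=H\qquad\text{and}\qquad L+\mathcal T_{K_\lambda}(y)=H, \tag{3}$$

respectively, see [12, Section 2.1]. We need SOSC only for affine data with $G'$ injective. In this case, *SOSC* at $(\bar x,\lambda)$ means that $Q(h)>0$ for all nonzero $h\in L\cap\mathcal C$. Under SRC the multiplier is unique, and this agrees with [12, Definition 2.6].

## 3 The Critical Cone

The following result compares the two cones in (3). The first half of its proof is the known calculation of second epi-derivatives for reducible sets [15], together with their conjugacy [20, Theorem 13.21]. The new point is that a function of the form "quadratic plus indicator of a cone" can have a conjugate of the same form only if the cone splits.

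**Theorem 3.1.** *Let $(y,\lambda)$ be a complementary pair. If $K$ is $C^2$-cone reducible at $y$ and $K^\circ$ is $C^2$-cone reducible at $\lambda$, then $Q$ is positive semidefinite on $\operatorname{span}\mathcal C$, and*

$$\{h\in\mathcal C: Q(h)=0\}=\mathcal T_{K_\lambda}(y), \tag{4}$$

$$\mathcal C=E_y+\mathcal T_{K_\lambda}(y). \tag{5}$$

*Proof.* For $t>0$, consider the mutually conjugate convex functions

$$q_t(h):=\frac{\delta_K(y+th)-t\langle\lambda,h\rangle}{t^2},\qquad q_t^*(p)=\frac{\delta_{K^\circ}(\lambda+tp)-t\langle y,p\rangle}{t^2}. \tag{6}$$

If $t\downarrow0$, $h_t\to h$, and $y+th_t\in K$, then Taylor's formula gives

$$q_t(h_t)=-t^{-2}\langle\lambda,\Phi(y+th_t)\rangle+\tfrac12Q(h)+o(1).$$

The first term on the right is nonnegative. For $h\in\mathcal C$, it vanishes if we choose $h_t:=(\Phi^{-1}(th)-y)/t$. Moreover, $q_t(h_t)$ can remain bounded along a sequence only if $h\in\mathcal C$. Thus $q_t$ epi-converges to $q:=\frac12Q+\delta_{\mathcal C}$. In particular, $q$ is convex, so that $Q$ is positive semidefinite on $\operatorname{span}\mathcal C$.

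The same argument applies to $q_t^*$. Since conjugation preserves epi-convergence [20, Theorem 11.34], we obtain $q^*=\frac12Q^\circ+\delta_{\mathcal D}$. If $A$ and $B$ are the self-adjoint operators representing $Q$ and $Q^\circ$, then

$$\partial q(h)=Ah+\mathcal N_{\mathcal C}(h),\qquad \partial q^*(p)=Bp+\mathcal N_{\mathcal D}(p).$$

The zero set of $q$ is $Z:=\operatorname{argmin}q=\partial q^*(0)=\mathcal D^\circ$. By (2), this proves (4).

Now let $h\in\mathcal C$ and $p:=Ah\in\partial q(h)$. The Cauchy–Schwarz inequality for $Q$ shows that $p\perp Z$, hence $\pm p\in Z^\circ=\mathcal D$. Therefore $\pm Bp\in\partial q^*(\pm p)\subseteq\operatorname{dom}q=\mathcal C$, which implies $Bp\in E_y$. It follows that

$$h\in\partial q^*(p)=Bp+\mathcal N_{\mathcal D}(p)\subseteq E_y+Z .$$

The reverse inclusion in (5) is clear. □

**Corollary 3.2.** *A doubly reducible cone is facially exposed.*

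*Proof.* Let $F$ be a face, $y\in\operatorname{ri}F$, and $\lambda\in\operatorname{ri}\mathcal N_K(y)$. By (2), $\mathcal C$ is a subspace. The zero set of a semidefinite form on a subspace is a subspace, so (4) yields $y\in\operatorname{ri}K_\lambda$. Hence $F=K_\lambda$. □

## 4 Existence of a Rank

The general results of this section require only $C^1$ reducibility of $K$ itself. We first characterize when (5) holds. Up to a closure, (5) is the polar form of the tangential exposedness of $K^\circ$ studied by Roshchina and Tunçel [21].

**Proposition 4.1.** *Let $K$ be $C^1$-cone reducible and facially exposed. Then the following are equivalent:*

*(i) Equation (5) holds for every complementary pair.*

*(ii) The cone $K^\circ$ and all tangent cones of $K$ are facially exposed.*

*(iii) The cone $K^\circ$ is nice.*

*If these conditions hold, then:*

*(∗) For each $y\in K$ and each generator $c$ of an extreme ray of $C_y$, there is an $x\in K$ such that $\pi_y(x)=c$ and $\mathcal N_K(x)$ is a maximal proper face of $\mathcal N_K(y)$.*

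*Proof.* (i) ⇒ (ii). Given $\lambda\in K^\circ$, choose $y\in\operatorname{ri}K_\lambda$. Then $\mathcal C$ is a subspace by (5), and (2) gives $\lambda\in\operatorname{ri}\mathcal N_K(y)$. Thus the minimal face of $\lambda$ is exposed, and $K^\circ$ is facially exposed.

Next, let $y\in K$ be arbitrary and $h\in T=\mathcal T_K(y)$. The cone $\mathcal N_T(h)=\mathcal N_K(y)\cap h^\perp$ is a face of $K^\circ$. Choose $\lambda$ in its relative interior and put $F:=K_\lambda$. Since $K^\circ$ is facially exposed, $\mathcal N_T(h)=K^\circ\cap F^\perp$. It suffices to show that $h$ lies in the relative interior of the exposed face $T\cap\lambda^\perp=E_y+\mathcal T_F(y)$.

Adding an element of $E_y$ to $h$ changes nothing, so we may assume $h\in\mathcal T_F(y)$. If $h\in\operatorname{ri}\mathcal T_F(y)$, we are done. Otherwise, there are sequences $h_k\in\operatorname{ri}\mathcal T_F(y)$ and $h_k'\in\operatorname{span}F\setminus\mathcal T_F(y)$ converging to $h$. Choose $t_k\downarrow0$ with $y+t_kh_k\in F$. Since $y+t_kh_k'\notin F$, the segment between these two points contains some $x_k\in\operatorname{rbd}F$, and $(x_k-y)/t_k\to h$.

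As $K$ is facially exposed, the face $\mathcal N_K(x_k)$ strictly contains $K^\circ\cap F^\perp$. Hence

$$\dim\mathcal N_K(x_k)>\dim\mathcal N_T(h).$$

On the other hand, $\mathcal N_K(x_k)$ is isomorphic to $\mathcal N_T(\Phi(x_k)/t_k)$ by (1), and $\Phi(x_k)/t_k\to h$. Since $T$ is reducible at $h$, formula (1) for $T$ shows that these cones eventually have dimension at most $\dim\mathcal N_T(h)$. This is a contradiction.

(ii) ⇒ (∗). The cone $C_y$ is facially exposed, so $\mathbb R_+c=C_y\cap\mu^\perp$ for some $\mu\in\mathcal N_K(y)$. The set $N:=\mathcal N_K(y)\cap c^\perp$ is a proper face of $\mathcal N_K(y)$ containing $\mu$. It is the only one, because any such face is exposed by a nonzero element of $C_y\cap\mu^\perp$. In particular, $N$ is a maximal proper face.

Since $K^\circ$ is facially exposed, $N=\mathcal N_K(x)$ for some $x\in K$. Then $\pi_y(x)\in C_y\cap\mu^\perp$, and $\pi_y(x)\ne0$ because $x$ is not orthogonal to $\mathcal N_K(y)$. It remains to rescale $x$.

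(ii) ⇒ (iii). By (∗), we have $\pi_y(K)=C_y$. Thus $K+\mathcal N_K(y)^\perp=\mathcal T_K(y)$ is closed. By (ii), every face of $K^\circ$ is of the form $\mathcal N_K(y)$.

(iii) ⇒ (i). The closed cone $K+E_y$ lies between $K+\mathbb Ry$ and $\mathcal T_K(y)$, so it equals $\mathcal T_K(y)$. Intersecting with $\lambda^\perp\supseteq E_y$ yields $\mathcal C=K_\lambda+E_y$, and (5) follows. □

For $y\in K$, define the *rank* $\operatorname{rk}y:=\ell(F)$, where $F$ is the minimal face containing $y$. The points of rank one are the generators of extreme rays. The rank of $\lambda\in K^\circ$ is defined in the same way. The proof of our main theorem imitates a step of the simplex method.

**Theorem 4.2.** *Let $K$ be a proper cone which is $C^1$-cone reducible and facially exposed, and let $K^\circ$ be nice. Then:*

*(a) All maximal chains of faces of $K$ and of $K^\circ$ have the same length $r$, and $\operatorname{rk}y+\ell(\mathcal N_K(y))=r$ for all $y\in K$.*

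*(b) Every complementary pair satisfies $\operatorname{rk}y+\operatorname{rk}\lambda\le r$, with equality if and only if it is strictly complementary.*

*(c) For $x\in K$ near $y$, we have $\operatorname{rk}x\ge\operatorname{rk}y$, with equality if and only if $x\in S_y$. In particular, the points of a given rank form a manifold with tangent spaces $E_y$ (whose components may differ in dimension), and the points of rank one form a closed subset of $K\setminus\{0\}$.*

*Proof.* Put $\kappa(y):=\ell(\mathcal N_K(y))$. By Lemma 2.2(a), for $x\in K$ near $y$,

$$\kappa(x)\le\kappa(y),\quad\text{with equality if and only if }x\in S_y. \tag{7}$$

We show by induction on $\dim H$ that $K^\circ$ is graded. This is trivial if $\dim H\le1$.

Let $y\in K\setminus\{0\}$. Since $y\in E_y$, the cone $C_y$ lies in a space of smaller dimension. By Lemma 2.2(b) and Proposition 4.1(ii), it is reducible and its tangent cones, including $C_y$ itself, are facially exposed. Its polar $\mathcal N_K(y)$ is a face of $K^\circ$ and is therefore facially exposed. By Proposition 4.1, the induction hypothesis applies to $C_y$. Hence $\mathcal N_K(y)$ is graded.

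Let $m$ be the maximum of $\kappa$ on $K\setminus\{0\}$, and let $M$ be the set of points where it is attained. This set is invariant under positive scaling and, by (7), closed in $K\setminus\{0\}$. Fix a compact base $B=\{x\in K:\langle e,x\rangle=1\}$. We claim that

$$B=\operatorname{conv}(M\cap B). \tag{8}$$

Suppose not. Separating a point of $B$ from the compact set on the right and subtracting a multiple of $e$, we obtain $p\in H$ and $y\in M\cap B$ such that

$$\langle p,\cdot\rangle\le0\ \text{ on }M,\qquad\langle p,y\rangle=0,\qquad p\notin K^\circ .$$

Near $y$, the manifold $S_y$ is contained in $M$. Thus $y$ is a local maximizer of $\langle p,\cdot\rangle$ on $S_y$, and $p\perp E_y$. Since $p\notin K^\circ$ and $\pi_y(K)\subseteq C_y$, some generator $c$ of an extreme ray of $C_y$ satisfies $\langle p,c\rangle>0$.

Choose $x$ as in (∗) and put $N:=\mathcal N_K(x)$. Then $\langle p,x\rangle>0$, and $\ell(N)=m-1$ because $\mathcal N_K(y)$ is graded. The face $F:=K\cap N^\perp$ contains the linearly independent points $x$ and $y$. Choose a generator $x'$ of an extreme ray of $F$ with $\langle p,x'\rangle>0$. Since $K$ is facially exposed,

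$$K\cap\mathcal N_K(x')^\perp=\mathbb R_+x'\ne F .$$

Therefore $\mathcal N_K(x')\supsetneq N$, so that $\kappa(x')\ge m$ and $x'\in M$. This contradicts $\langle p,x'\rangle>0$ and proves (8).

By (8), every extreme point of $B$ belongs to $M$. The maximal proper faces of $K^\circ$ are the normal cones at these points, so they are all graded of length $m$. Hence $K^\circ$ is graded of length $r:=m+1$, which completes the induction.

The order-reversing bijection between the faces of $K$ and $K^\circ$ now gives (a). For a complementary pair, the minimal face of $\lambda$ is contained in $\mathcal N_K(y)$, with equality exactly under strict complementarity. This proves (b). Finally, (c) follows from (a) and (7). □

**Corollary 4.3.** *If $K$ is doubly reducible, then $K$ and $K^\circ$ are nice, and the conclusions of Theorem 4.2 hold for both cones, with manifolds of class $C^2$.*

*Proof.* Apply Theorem 3.1, Corollary 3.2, Proposition 4.1, and Theorem 4.2 to $K$ and to $K^\circ$. □

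**Corollary 4.4.** *A proper cone in $\mathbb R^3$ is doubly reducible if and only if it is polyhedral or has a base bounded by a $C^2$ curve of positive curvature.*

*Proof.* Sufficiency was noted after Definition 2.1. Conversely, we have $r\in\{2,3\}$. If $r=3$, the normal cone at a point $y$ of rank one is two-dimensional, so $E_y=\mathbb Ry$. By Theorem 4.2(c), the extreme points of a base form a compact discrete set, and $K$ is polyhedral.

If $r=2$, every nonzero boundary point $y$ has rank one, $\mathcal N_K(y)$ is a ray $\mathbb R_+\lambda$, and $K_\lambda=\mathbb R_+y$. Near $y$, the boundary is the $C^2$ surface $S_y$. Its second fundamental form is a nonzero multiple of $Q|_{E_y}$, which vanishes only on $\mathbb Ry$ by (4). □

**Example 4.5.** Let $K$ be the cone over a lens, i.e. the intersection of two overlapping unit discs with different centers. This cone is $C^2$-cone reducible. Since the lens is strictly convex, $K^\circ$ has a $C^1$ boundary away from the origin and is $C^1$-cone reducible. A base of $K^\circ$ is bounded by two curved arcs and two segments, so there are maximal chains of faces of lengths two and three. Thus, in Corollary 4.3, $C^2$ cannot be weakened to $C^1$ even for one of the two cones.

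## 5 Homogeneous Cones

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if, in addition, it is self-dual for some scalar product.

We use the following matrix description. Let $\nu_1,\dots,\nu_s$ be positive integers, and let $V_{lk}\subseteq\mathbb R^{\nu_l\times\nu_k}$, $k<l$, be subspaces such that

$$AA^T\in\mathbb RI\ \ (A\in V_{lk}),\qquad V_{lk}V_{kj}\subseteq V_{lj},\quad V_{lj}V_{kj}^T\subseteq V_{lk}\ \ (j<k<l). \tag{9}$$

Let $H$ be the space of symmetric block matrices $Y$ with $Y_{kk}\in\mathbb RI_{\nu_k}$ and $Y_{lk}\in V_{lk}$, and put

$$K:=\{Y\in H:Y\succeq0\},\qquad n_{kl}:=n_{lk}:=\dim V_{lk}. \tag{10}$$

We need three published facts.

- **(H1)** Up to linear isomorphism, the homogeneous cones are precisely the cones (10), see [9, 11].
- **(H2)** Homogeneous cones are facially exposed and nice [3, 7], and their polars are homogeneous [23].
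- **(H3)** If the numbers $n_{lk}$, $k\ne l$, are positive and all equal, then the cone (10) is symmetric. This is Vinberg's criterion [24].

**Theorem 5.1.** *For a homogeneous cone $K$, the following are equivalent: (i) $K$ is $C^1$-cone reducible; (ii) $K$ is doubly reducible; (iii) $K$ is symmetric.*

*Proof.* The implication (ii) ⇒ (i) is trivial, and (iii) ⇒ (ii) is the standard Schur complement reduction. Indeed, let $K$ be the cone of squares of a Euclidean Jordan algebra with quadratic representation $\mathcal P$. Let $x=x_1+x_{1/2}+x_0$ be the Peirce decomposition with respect to the support idempotent of $y\in K$. For $x$ near $y$, we have $x\in K$ if and only if $\Xi(x):=x_0-\mathcal P(x_{1/2})x_1^{-1}$ lies in the cone of squares of the Peirce $0$-space [8]. Moreover, $\Xi(y)=0$ and $\Xi'(y)h=h_0$. Thus $K$ is $C^2$-cone reducible, and so is the isomorphic cone $K^\circ$.

Now assume (i), with $K$ given by (10). By (H2), Theorem 4.2 applies. Hence the set of points of rank one is closed in $K\setminus\{0\}$, and $\dim E_y$ is locally constant on it. We turn these two properties into relations between the numbers $n_{lk}$. Write $AA^T=|A|^2I$ for $A\in V_{lk}$, and let $e_i\in K$ be the matrix whose only nonzero block is the identity in position $(i,i)$.

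*Step 1: Extreme rays.* Fix $j$ and $t\neq0$. Let $v$ be a block column with zero blocks above position $j$, the block $tI$ in position $j$, and blocks from $V_{kj}$ in the positions $k>j$. Then $vv^T\in K$ by (9). If $Y\in K$ and $Y\preceq vv^T$, then $Y=vWv^T$ for some matrix $W$, and $t^2W=Y_{jj}\in\mathbb RI$. Thus $vv^T$ generates an extreme ray. In particular, each $e_j$ does.

*Step 2: Closedness.* Let $j<k<l$. Since $|AB|=|A||B|$ for $A\in V_{lk}$ and $B\in V_{kj}$, multiplication by a fixed nonzero factor is injective. Hence

$$n_{kj}>0\ \Rightarrow\ n_{lk}\le n_{lj},\qquad\quad n_{lk}>0\ \Rightarrow\ n_{kj}\le n_{lj}. \tag{11}$$

Suppose that $B\in V_{kj}$ and $A\in V_{lj}$ are nonzero and $AB^T=0$. Let $v$ have the blocks $tI,B,A$ in the positions $j,k,l$, and zero blocks elsewhere. As $t\to0$,

$$vv^T\to|B|^2e_k+|A|^2e_l .$$

This limit is nonzero and does not generate an extreme ray, contrary to closedness. So, for $B\ne0$, the map $A\mapsto AB^T$ from $V_{lj}$ to $V_{lk}$ is injective. Together with (11), this gives

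$$n_{kj}>0\ \Rightarrow\ n_{lj}=n_{lk}\qquad(j<k<l). \tag{12}$$

*Step 3: Constant dimension.* We claim that $E_{e_i}$ consists of the matrices in $H$ supported on the $i$-th block row and column. If $\pm h\in\mathcal T_K(e_i)$, then deleting this row and column from $h$ leaves a matrix which is both positive and negative semidefinite. Conversely, if $h$ has this support, then $e_i+th+\gamma t^2I\in K$ for some $\gamma>0$ and all small $|t|$. This proves the claim, and

$$\dim E_{e_i}=1+d_i,\qquad d_i:=\sum_{j\ne i}n_{ij}.$$

If $j<k$ and $n_{kj}>0$, choose $B\in V_{kj}$ with $|B|=1$. Let $v_\alpha$ have the blocks $(\cos\alpha)I$ and $(\sin\alpha)B$ in the positions $j$ and $k$. Then $v_\alpha v_\alpha^T$, $0\le\alpha\le\pi/2$, is a path of points of rank one from $e_j$ to $e_k$. Therefore

$$n_{kj}>0\ \Rightarrow\ d_j=d_k. \tag{13}$$

*Step 4: Conclusion.* Consider the graph on $\{1,\dots,s\}$ in which $j$ and $k$ are adjacent if $n_{kj}>0$. The cone $K$ is the product of the cones of the form (10) belonging to the connected components, and (11)–(13) hold within each component. It therefore suffices to treat a connected graph with $s\ge2$.

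By (12), adjacent indices $j,k<s$ satisfy $n_{sj}=n_{sk}$. So the set consisting of $s$ and its neighbors is closed under adjacency, and $n_{sk}>0$ for all $k<s$.

Let $j,k<s$ be distinct. If $n_{jk}>0$, then (11) and (12) yield $n_{jk}\le n_{sj}=n_{sk}$. Thus $n_{jk}\le n_{sk}$ in every case. By (13),

$$0=d_s-d_j=\sum_{k<s,\ k\ne j}(n_{sk}-n_{jk}),$$

so all terms of the sum vanish. We obtain $n_{sk}=n_{jk}=n_{sj}>0$ for all distinct $j,k<s$. Hence all the numbers $n_{lk}$ are equal and positive, and (H3) completes the proof. □

## 6 Applications

### 6.1 Strict Complementarity in Semidefinite Programming

Every solvable linear program has a strictly complementary solution. The rank theorem shows that few semidefinite feasible sets have this property for all objectives. Let $\mathcal A:\mathcal S^n\to\mathbb R^m$ be linear, $b\ne0$, and

$$\mathcal F:=\{Y\in\mathcal S^n_+:\mathcal A(Y)=b\}.$$

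A point $Y\in\mathcal F$ is *nondegenerate* if $\ker\mathcal A+\operatorname{lin}\mathcal T_{\mathcal S^n_+}(Y)=\mathcal S^n$.

**Theorem 6.1.** *Let $\mathcal F$ be compact and nondegenerate at every point. If $\mathcal F$ has extreme points of different matrix ranks, then there is a linear objective for which the semidefinite program over $\mathcal F$ has no strictly complementary primal-dual solution.*

*Proof.* Put $H:=\mathcal A^{-1}(\mathbb Rb)$ and $K:=H\cap\mathcal S^n_+$. By compactness, $K$ is the cone over $\mathcal F$. It is proper in $H$, since nondegeneracy implies Slater's condition, and it is facially exposed [17].

If $Y\in\mathcal F$ has corank $k$, then nondegeneracy shows that the standard reduction of $\mathcal S^n_+$ to $\mathcal S^k_+$ restricts to a reduction of $K$. Hence $K$ is reducible, its tangent cones are facially exposed, and $\mathcal N_K(Y)=P_H\mathcal N_{\mathcal S^n_+}(Y)$ is isomorphic to $\mathcal S^k_+$. In particular, $\ell(\mathcal N_K(Y))=k$.

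Suppose that every objective has a strictly complementary solution. Let $\lambda\in H$ be a boundary point of $K^\circ$. The minimum of $\langle-\lambda,\cdot\rangle$ on $\mathcal F$ is zero. Thus there are $Y\in\mathcal F$ and $z\in\mathbb R^m$ with

$$b^Tz=0,\qquad\lambda+\mathcal A^*z\in\operatorname{ri}\mathcal N_{\mathcal S^n_+}(Y).$$

Since $\mathcal A^*z\perp H$, projection onto $H$ gives $\lambda\in\operatorname{ri}\mathcal N_K(Y)$. So $K^\circ$ is facially exposed. By Proposition 4.1 and Theorem 4.2(a), all extreme points of $\mathcal F$ have corank $r-1$, a contradiction. □

The theorem applies, for instance, to the correlation matrices of order $n\ge3$. For this particular set, the failure of strict complementarity was analyzed in [5].

### 6.2 The Augmented Lagrangian Method

Given a subspace $L\subseteq H$ and $b,c\in H$, consider the dual pair

$$\min_{x\in L}\ \langle c,x\rangle\quad\text{s.t.}\quad x+b\in K, \tag{LP}$$

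$$\min_{z\in L^\perp}\ -\langle b,z\rangle\quad\text{s.t.}\quad z-c\in K^\circ. \tag{LD}$$

Both problems have the same KKT system: $(y,\lambda)$ is complementary, $y-b\in L$, and $\lambda+c\in L^\perp$. We fix such a pair, and all conditions below refer to it. The first result extends the semidefinite duality of [25] used in [12, Section 5.1].

**Theorem 6.2.** *If $K$ is doubly reducible, then SOSC for either of (LP) and (LD) is equivalent to SRC for the other.*

*Proof.* By Theorem 3.1 and (2), SOSC for (LP) means $L\cap\mathcal D^\circ=\{0\}$. This holds if and only if the convex cone $L^\perp+\mathcal D$ is dense, and hence equal to $H$. The other equivalence follows by symmetry. □

Thus the two first-order conditions $L+\mathcal C=H$ and $L^\perp+\mathcal D=H$ give the regularity hypotheses of [12, Theorem 4.2] for both problems. Assume that they hold. For $w\in H$ and $\rho>0$, one step of the ALM for (LP) reads

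$$x^+\in\operatorname*{argmin}_{x\in L}\Big\{\langle c,x\rangle+\frac\rho2d_K^2\Big(x+b+\frac w\rho\Big)\Big\},\qquad \Lambda_\rho(w):=P_{K^\circ}\big(w+\rho(x^++b)\big).$$

A minimizer exists because every direction of recession lies in $L\cap K_\lambda=\{0\}$. As shown by Rockafellar [18], $\Lambda_\rho$ is the proximal mapping of $\rho\theta$, where $\theta$ is the negative dual function. Up to a constant,

$$\theta(\mu)=-\langle y,\mu\rangle+\delta_{K^\circ}(\mu)+\delta_{L^\perp}(\mu-\lambda).$$

Upper bounds for the rate of proximal iterations, and a sufficient condition for their finite termination, are classical [14, 19]. The next result gives the exact factor and shows what the gap between the two conditions in (3) means for the algorithm.

**Theorem 6.3.** *Let $K$ be doubly reducible, let SRC hold for (LP) and (LD), and fix $\rho>0$. Put*

$$\beta:=\inf\{Q^\circ(p):p\in L^\perp\cap\mathcal D,\ \|p\|=1\}\in(0,\infty].$$

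*(a) With the convention $1/\infty=0$,*

$$\limsup_{w\to\lambda}\frac{\|\Lambda_\rho(w)-\lambda\|}{\|w-\lambda\|}=\frac1{1+\rho\beta}.$$

*(b) If (LP) satisfies the strict constraint qualification, then $\beta=\infty$, and the iteration $\lambda^{k+1}=\Lambda_\rho(\lambda^k)$ reaches $\lambda$ in finitely many steps from every $\lambda^0\in H$.*

*(c) Otherwise $\beta<\infty$, and there are $\varepsilon>0$ and a nonempty open set of starting points for which $\|\lambda^{k+1}-\lambda\|\ge\varepsilon\|\lambda^k-\lambda\|>0$ for all $k$.*

*Proof.* Put $M:=L^\perp\cap\mathcal D$. By Theorem 6.2, (LD) satisfies SOSC, so $\beta>0$. By (2), the strict constraint qualification is equivalent to $M=\{0\}$, i.e. to $\beta=\infty$.

(a) In the notation of (6), we have $\theta_t(p):=t^{-2}\theta(\lambda+tp)=q_t^*(p)+\delta_{L^\perp}(p)$. Since $\operatorname{dom}q^*+L^\perp=H$, the sum rule [20, Exercise 7.47] shows that $\theta_t$ epi-converges to $\psi:=\frac12Q^\circ+\delta_M$. Hence the proximal mappings

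$$J_t(e):=\operatorname{prox}_{\rho\theta_t}(e)=\frac{\Lambda_\rho(\lambda+te)-\lambda}{t}$$

converge pointwise to $J:=\operatorname{prox}_{\rho\psi}$, see [20, Theorem 12.35]. As they are nonexpansive, the convergence is uniform on the unit sphere. The upper limit in (a) therefore equals $\max_{\|e\|=1}\|J(e)\|$.

If $M=\{0\}$, then $J=0$. Otherwise, let $p=J(e)$, so that $e-p\in\rho\,\partial\psi(p)$. Since $\psi$ is positively homogeneous of degree two,

$$\langle e-p,p\rangle=2\rho\psi(p)\ge\rho\beta\|p\|^2 .$$

This gives $\|p\|\le\|e\|/(1+\rho\beta)$. If $\bar p$ attains $\beta$, then $\psi\ge\frac\beta2\|\cdot\|^2$ with equality at $\bar p$, so $\beta\bar p\in\partial\psi(\bar p)$. Thus $J((1+\rho\beta)\bar p)=\bar p$, and the bound is attained.

(b) The convex set $K_\lambda-y+L\subseteq\partial\theta(\lambda)$ contains the origin and generates a dense cone. It is therefore a neighborhood of the origin, and $\Lambda_\rho(w)=\lambda$ for all $w$ near $\lambda$. By SRC, $\lambda$ is the unique minimizer of $\theta$. So the proximal iterates converge to $\lambda$ [19] and reach it in finitely many steps.

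(c) The mapping $J$ takes values in $M$ and vanishes exactly on $\rho\,\partial\psi(0)=M^\circ$. The compact set

$$\Sigma:=\{e\in H:\|e\|=1,\ d_M(e)\le\tfrac12\}$$

does not meet $M^\circ$. Hence $\|J\|\ge2\varepsilon$ on $\Sigma$ for some $\varepsilon>0$. Choose $t_0>0$ such that $\|J_t-J\|\le\varepsilon/2$ on $\Sigma$ for all $t\le t_0$. For such $t$ and $e\in\Sigma$,

$$\varepsilon\le\|J_t(e)\|\le1,\qquad d_M(J_t(e))\le\varepsilon/2 .$$

It follows that $J_t(e)/\|J_t(e)\|\in\Sigma$. Thus $\Lambda_\rho$ maps the set $\{\lambda+te:0<t\le t_0,\ e\in\Sigma\}$ into itself, and the asserted lower bound holds on it. This set has nonempty interior because $M\neq\{0\}$. □

**Example 6.4.** Let $H=\mathbb R^3$, $y=(1,0,1)$, and $\lambda=(1,0,-1)$.

(a) With $K$ the second-order cone and $L=\mathbb R\lambda$, we obtain the setting of [12, Example 2.5(b)]. Both strict Robinson conditions hold, $M$ is the second coordinate axis, and $\beta=1$. The contraction factor is exactly $1/(1+\rho)$.

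(b) The cone $K=\{u:u_3\ge(u_1^4+u_2^4)^{1/4}\}$ is $C^2$-cone reducible, with $\mathcal C=\lambda^\perp$, $\mathcal D=y^\perp$, and $Q=0$. For $L=y^\perp$, both strict Robinson conditions hold, but SOSC fails for (LP). Hence the reducibility of $K^\circ$ cannot be dropped from Theorem 6.2.

## 7 Final Remarks

We have shown that a proper cone which is $C^2$-cone reducible together with its polar has a graded face lattice, smooth sets of constant rank, and the same duality between SOSC and SRC as the semidefinite cone. Among homogeneous cones, reducibility of the cone alone already characterizes the symmetric ones.

Our description of doubly reducible cones is complete for homogeneous cones and in dimension three. In general, the properties in Corollary 4.3 are necessary but not sufficient, as the cone in Example 6.4(b) shows. We do not have an intrinsic characterization of all doubly reducible cones.
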